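\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of well-posedness for\\ subgradient ensemble Kalman inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient ensemble Kalman inversion (SEKI) is a particle system for inverse problems with a convex, non-smooth regularizer. Weissmann established its well-posedness for linear forward models by means of Yosida approximations and maximal monotone operators. We give a short, self-contained proof that needs neither. The dynamics of the ensemble mean is written as a variational inequality, and a solution is obtained from the implicit Euler scheme by one telescoping sum and one weak limit. Testing the same inequality at one further point determines the admissible initial data exactly: a solution exists if and only if the initial mean lies in the closure of the domain of the regularizer.
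\end{abstract}

\section{Introduction}

In an inverse problem one seeks a parameter $x\in\R^d$ that explains noisy, indirect data. Since the data rarely determine $x$ in a stable way, one usually solves
\[
\min_{x\in\R^d}\ \Phi(x)+R(x),
\]
where $\Phi$ measures the misfit and $R$ expresses prior knowledge. Common choices of $R$, including total variation, the $\ell^1$ norm and convex constraints, are not differentiable.

Ensemble Kalman inversion (EKI) treats such problems by evolving a finite set of interacting particles. For a linear forward model, each particle follows a gradient flow preconditioned by the covariance of the ensemble. Weissmann \cite{W26} included non-smooth $R$ by adding a subgradient taken at the ensemble mean. The well-posedness theorem for the resulting SEKI flow \cite[Theorem~3.1]{W26} is proved there by regularizing $\partial R$ and removing the regularization through a chain of estimates. We ask:
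\begin{center}
\textit{Can the SEKI flow be constructed directly from the inequality\\ that defines a subgradient?}
\end{center}
The answer is yes. The covariance can be computed in advance, so it enters the equation for the mean only as a given continuous weight. Such a weight does not disturb the elementary construction of gradient flows by successive minimization.

\subsection{Related work}

EKI was formulated for general inverse problems in \cite{ILS13}. Its continuous-time limit was analyzed in \cite{SS17}, and Tikhonov regularization was added in \cite{CST20}. In the linear case the evolution of the covariance and of the deviations from the mean is known explicitly \cite{BW23,CST20}. We verify the formulas we need by substitution.

The only earlier proof of well-posedness for SEKI that we know of is the one in \cite[Section~3]{W26}, which adapts \cite[Chapter~3]{AC84}. It quotes the covariance formula and eigenvalue bounds from \cite{CST20} and solves a family of Yosida-regularized equations. It then bounds their trajectories, bounds the regularized subgradients in $L^2$, proves a Cauchy estimate in the regularization parameter, and identifies the limit by the strong--weak closedness of maximal monotone operators. We replace this existence proof. For uniqueness we keep the argument of \cite[Proposition~3.4]{W26}, in condensed form.

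The techniques used below are classical. Successive minimization is De Giorgi's method of minimizing movements \cite{DG93}. Our version is closest to the Euclidean argument in \cite[Proposition~2.3]{San17}, to which we add a weight and from which we remove the affine interpolant and the Arzel\`a--Ascoli theorem. Kopfer \cite[Section~5]{Kop18} develops gradient flows in Hilbert spaces with time-dependent inner products and energies. The mean of SEKI is a finite-dimensional flow of this kind, but the general theory is not needed for it. Extending a contractive flow to the closure of its domain is standard \cite{Bre73}. Bounding the length of a trajectory by means of a ball inside the domain is an idea from the autonomous theory \cite{BB72,Bre73}; see \cite{GPS26} for a recent treatment of domains with empty interior through their affine hull. No result from these works is assumed in our proofs.

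\subsection{Contributions}

\begin{itemize}
\item \textbf{A direct existence proof.} Proposition~\ref{prop:existence} replaces Sections~3.3 and~3.4 of \cite{W26}. It uses a single a priori estimate. It needs no regularized equation, no Cauchy estimate, no minimizer of $\Phi+R$, no rate of ensemble collapse and no maximality of $\partial R$. The limit is taken with weak compactness in $L^2$ and basic integration theory.
\item \textbf{The exact set of initial data.} The argument of \cite{W26} implicitly requires $R$ to be finite at the initial mean, and without any such condition the statement is false (Remark~\ref{rem:domain}). A short additional step gives existence for every initial ensemble with positive definite covariance and mean in $\overline{\dom R}$. The condition on the mean is necessary, and it is void for real-valued $R$.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setup} fixes the notation and recalls the flow. Section~\ref{sec:wellposed} states and proves the theorem, and Section~\ref{sec:conclusion} comments on the scope of the argument.

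\section{Mathematical setup}\label{sec:setup}

We work in the setting of \cite{W26}. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|x\|_C^2:=\langle C^{-1}x,x\rangle$ for symmetric positive definite $C$. A dot denotes the time derivative. For a proper convex function $f:\R^d\to(-\infty,\infty]$ we write $\dom f:=\{f<\infty\}$ and
\[
\partial f(x):=\{g\in\R^d:\ f(x)+\langle g,z-x\rangle\le f(z)\ \text{ for all } z\in\R^d\}.
\]
This set is empty if $x\notin\dom f$.

\subsection{Inverse problem}

Let $A\in\R^{K\times d}$ and $y\in\R^K$, and let $\Gamma\in\R^{K\times K}$ and $C_0\in\R^{d\times d}$ be symmetric positive definite. The misfit, including a Tikhonov term, and its constant Hessian are
\[
\Phi(x):=\tfrac12\|Ax-y\|_\Gamma^2+\tfrac12\|x\|_{C_0}^2,
\qquad S:=A^\top\Gamma^{-1}A+C_0^{-1}.
\]

\begin{assumption}\label{ass:R}
The function $R:\R^d\to(-\infty,\infty]$ is proper, convex, lower semicontinuous and bounded from below.
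\end{assumption}

Adding a constant to $R$ does not change $\partial R$, so we take $R\ge0$. Then $\Phi_R:=\Phi+R$ is nonnegative, convex and lower semicontinuous, with $\dom\Phi_R=\dom R$. We need only the following easy case of subdifferential calculus.

\begin{lemma}[Sum rule]\label{lem:sum}
Let $f$ be proper and convex, and let $q:\R^d\to\R$ be convex and differentiable. Then $\partial(f+q)(x)=\partial f(x)+\nabla q(x)$ for all $x\in\R^d$.
\end{lemma}

\begin{proof}
Adding the subgradient inequalities of $f$ and $q$ gives ``$\supset$''. If $g\in\partial(f+q)(x)$, then for $z\in\R^d$ and $\theta\in(0,1)$ the convexity of $f$ yields
\[
\theta\langle g,z-x\rangle\le\theta\big(f(z)-f(x)\big)+q(x+\theta(z-x))-q(x).
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $g-\nabla q(x)\in\partial f(x)$.
\end{proof}

\subsection{Subgradient ensemble Kalman inversion}

For particles $x^{(1)}(t),\dots,x^{(J)}(t)\in\R^d$, the mean, the deviations and the sample covariance are
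\[
\bar x(t):=\frac1J\sum_{j=1}^Jx^{(j)}(t),\qquad
e^{(j)}(t):=x^{(j)}(t)-\bar x(t),\qquad
C(t):=\frac1J\sum_{j=1}^Je^{(j)}(t)\,e^{(j)}(t)^\top .
\]
The linear SEKI flow \cite[(15)]{W26} is the system
\begin{align}
\dot{\bar x}(t)+C(t)\nabla\Phi(\bar x(t))&\in-C(t)\,\partial R(\bar x(t)),\label{eq:mean}\\
\dot e^{(j)}(t)&=-C(t)\,S\,e^{(j)}(t),\qquad j=1,\dots,J.\label{eq:dev}
\end{align}
As in \cite[Appendix~A.1]{W26}, a \emph{solution} on $[0,T]$ is an absolutely continuous map $(x^{(j)})_{j=1}^J:[0,T]\to\R^{d\cdot J}$ that satisfies \eqref{eq:mean}--\eqref{eq:dev} for almost every $t$.

\section{Well-posedness of the linear SEKI flow}\label{sec:wellposed}

The following is \cite[Theorem~3.1]{W26}, together with the exact condition on the initial mean.

\begin{theorem}[Well-posedness]\label{thm:main}
Let Assumption~\ref{ass:R} hold and let $T>0$. Let $x_0^{(1)},\dots,x_0^{(J)}\in\R^d$ have mean $\bar x_0$ and positive definite sample covariance $C(0)$. If $\bar x_0\in\overline{\dom R}$, then \eqref{eq:mean}--\eqref{eq:dev} has exactly one solution on $[0,T]$ with $x^{(j)}(0)=x_0^{(j)}$, $j=1,\dots,J$. If $\bar x_0\notin\overline{\dom R}$, it has none.
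\end{theorem}

The proof is organized as follows.
\begin{itemize}
\item Lemma~\ref{lem:cov} solves \eqref{eq:dev}. What remains is the variational inequality \eqref{eq:VI} for the mean.
\item Proposition~\ref{prop:unique} shows that \eqref{eq:VI} has at most one solution with a given initial value.
\item Proposition~\ref{prop:existence} constructs a solution from any point of $\dom R$. At this stage the theorem is proved whenever $R(\bar x_0)<\infty$.
\item Lemma~\ref{lem:length} is needed only to reach the remaining points of $\overline{\dom R}$.
\end{itemize}

\begin{remark}\label{rem:domain}
No condition on $\bar x_0$ is printed in \cite[Theorem~3.1]{W26}, and for real-valued $R$ none is needed. In general, \eqref{eq:mean} forces $\bar x(t)\in\dom R$ for almost every $t$, and hence $\bar x_0\in\overline{\dom R}$ by continuity. For example, no solution starts from the particles $1$ and $3$ if $d=1$ and $R$ is the indicator function of $[-1,1]$. In \cite{W26} a restriction enters through Lemma~3.6. The $L^2$ bound in its proof contains the Moreau envelope of $R$ at $\bar x_0$, which stays bounded as the regularization is removed only if $R(\bar x_0)<\infty$.
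\end{remark}

\subsection{Sample covariance}

Let $\lambda>0$ be the smallest eigenvalue of $C(0)^{-1}$, and define
\[
P(t):=C(0)^{-1}+2tS\succeq\lambda I,\qquad t\in[0,T].
\]

\begin{lemma}[Explicit deviations]\label{lem:cov}
The system \eqref{eq:dev} with $e^{(j)}(0)=x_0^{(j)}-\bar x_0$ has exactly one solution on $[0,T]$. It satisfies $\sum_je^{(j)}(t)=0$ and $C(t)=P(t)^{-1}$.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:dev} is a polynomial in $(e^{(j)})_j$, so there is at most one solution. Let $Q:=C(0)^{1/2}U$, where the orthogonal matrix $U$ diagonalizes $C(0)^{1/2}SC(0)^{1/2}$. Then $QQ^\top=C(0)$, the matrix $\Lambda:=Q^\top SQ$ is diagonal and nonnegative, and $D(t):=I+2t\Lambda=Q^\top P(t)Q$. The vectors
\[
e^{(j)}(t):=QD(t)^{-1/2}Q^{-1}(x_0^{(j)}-\bar x_0)
\]
sum to zero and have covariance $C(t)=QD(t)^{-1}Q^\top=P(t)^{-1}$. Moreover,
\[
\dot e^{(j)}(t)=-QD(t)^{-1}\Lambda D(t)^{-1/2}Q^{-1}(x_0^{(j)}-\bar x_0)=-C(t)Se^{(j)}(t).\qedhere
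\]
\end{proof}

The solutions of the SEKI flow are therefore exactly the ensembles $x^{(j)}=m+e^{(j)}$ in which $m$ is absolutely continuous, $m(0)=\bar x_0$, and for almost every $t$
\begin{equation}\label{eq:incl}
-P(t)\dot m(t)-\nabla\Phi(m(t))\in\partial R(m(t)).
\end{equation}
By Lemma~\ref{lem:sum}, the inclusion \eqref{eq:incl} is equivalent to
\begin{equation}\label{eq:VI}
\Phi_R(m(t))+\langle P(t)\dot m(t),m(t)-z\rangle\le\Phi_R(z)\qquad\text{for all }z\in\R^d.
\end{equation}
For $0\le s<T$, we call an absolutely continuous curve $m:[s,T]\to\R^d$ a \emph{trajectory} if it satisfies \eqref{eq:VI} for almost every $t$.

\subsection{Uniqueness of solutions}

Since $\dot P=2S$, every absolutely continuous curve $w$ satisfies
\begin{equation}\label{eq:product}
\frac{\dd}{\dd t}\,\frac12\|w\|_{C(t)}^2=\langle P\dot w+Sw,w\rangle\qquad\text{almost everywhere.}
\end{equation}

\begin{proposition}[Contraction]\label{prop:unique}
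Any two trajectories $m,\tilde m$ on $[s,T]$ satisfy
\[
\sqrt\lambda\,\|m(t)-\tilde m(t)\|\le\|m(t)-\tilde m(t)\|_{C(t)}\le\|m(s)-\tilde m(s)\|_{C(s)},\qquad t\in[s,T].
\]
\end{proposition}

\begin{proof}
The first inequality is $P(t)\succeq\lambda I$. Let $w:=m-\tilde m$, and let $g\in\partial R(m)$ and $\tilde g\in\partial R(\tilde m)$ be the left-hand sides of \eqref{eq:incl}. Adding the two subgradient inequalities gives $\langle g-\tilde g,w\rangle\ge0$. Since $P\dot w+Sw=\tilde g-g$, the derivative in \eqref{eq:product} is nonpositive.
\end{proof}

\subsection{Implicit Euler approximation}

\begin{proposition}[Existence]\label{prop:existence}
For all $s\in[0,T)$ and $\xi\in\dom R$ there is a trajectory $m$ on $[s,T]$ with $m(s)=\xi$.
\end{proposition}

\begin{proof}
For $n\in\N$ put $h:=(T-s)/n$, $t_k:=s+kh$ and $\xi_0:=\xi$. For $k=1,\dots,n$ choose
\[
\xi_k\in\operatorname*{arg\,min}_{x\in\R^d}\Big\{\Phi_R(x)+\frac1{2h}\|x-\xi_{k-1}\|_{C(t_k)}^2\Big\}.
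\]
The function in braces is proper, lower semicontinuous and coercive, so $\xi_k$ exists and lies in $\dom R$. Define step functions by
\[
\tau_n(t):=t_k,\qquad m_n(t):=\xi_k,\qquad v_n(t):=\frac{\xi_k-\xi_{k-1}}h\qquad\text{for }t\in(t_{k-1},t_k].
\]
By Lemma~\ref{lem:sum}, minimality means $-P(\tau_n)v_n\in\partial\Phi_R(m_n)$, that is,
\begin{equation}\label{eq:VIn}
\Phi_R(m_n)+\langle v_n,P(\tau_n)(m_n-z)\rangle\le\Phi_R(z)\qquad\text{on }(s,T],\text{ for all }z\in\R^d.
\end{equation}

\textit{\underline{Step 1:} Convergence.} On $(t_{k-1},t_k]$, the choice $z=\xi_{k-1}$ in \eqref{eq:VIn} gives $\lambda h\|v_n\|^2\le\Phi_R(\xi_{k-1})-\Phi_R(\xi_k)$. Summing over $k$, we get
\[
\lambda\int_s^T\|v_n\|^2\,\dd t\le\Phi_R(\xi).
\]
Along a subsequence, therefore, $v_n\rightharpoonup v$ weakly in $L^2([s,T];\R^d)$. Set $m(t):=\xi+\int_s^tv$. By Cauchy--Schwarz, the values $m_n(t)=\xi+\int_s^{\tau_n(t)}v_n$ are bounded uniformly in $n$ and $t$, and they differ from $\xi+\int_s^tv_n$ by at most $\sqrt h\,\|v_n\|_{L^2}$. Hence $m_n(t)\to m(t)$ for every $t\in(s,T]$.
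\medskip

\textit{\underline{Step 2:} The limit inequality.} For each $z$, dominated convergence gives $P(\tau_n)(m_n-z)\to P(m-z)$ strongly in $L^2$. Integrate \eqref{eq:VIn} over an interval $[\alpha,\beta]\subset[s,T]$ with $\alpha<\beta$. The second term converges, since it pairs a weakly with a strongly convergent sequence. To the first term we apply Fatou's lemma and the lower semicontinuity of $\Phi_R\ge0$. This yields
\[
\frac1{\beta-\alpha}\int_\alpha^\beta\Big(\Phi_R(m)+\langle P\dot m,m-z\rangle\Big)\,\dd t\le\Phi_R(z)\qquad\text{for all }z\in\R^d.
\]
Taking $z=\xi$ shows that $\Phi_R(m)$ is integrable. Thus almost every $t$ is a Lebesgue point of both $\Phi_R(m)+\langle P\dot m,m\rangle$ and $P\dot m$. Neither function involves $z$, so shrinking $[\alpha,\beta]$ to such a point gives \eqref{eq:VI} for all $z$ at once.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

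To start from a point of $\overline{\dom R}$ at which $R$ is infinite, we need a bound that does not involve the initial energy.

\begin{lemma}[Length bound]\label{lem:length}
There are $a\in\R^d$, $r>0$ and $M\ge0$ such that every trajectory $m$ on $[0,T]$ satisfies
\[
\int_0^T\Big(\Phi_R(m)+r\lambda\|\dot m\|\Big)\,\dd t
\le MT+\frac12\|m(0)-a\|_{C(0)}^2+\int_0^T\langle S(m-a),m-a\rangle\,\dd t .
\]
\end{lemma}

\begin{proof}
Choose a maximal affinely independent subset of $\dom R$. Let $a$ be its barycenter and $M$ the largest value of $\Phi_R$ on it. Write the affine hull of $\dom R$ as $a+V$, with $V$ a linear subspace. By convexity, $\Phi_R\le M$ on the simplex spanned by the chosen points, and this simplex contains $\{a+u:u\in V,\ \|u\|\le r\}$ for some $r>0$.

A trajectory lies in $\dom R$ almost everywhere, and hence in $a+V$ everywhere. So $\dot m\in V$ almost everywhere. Test \eqref{eq:VI} with $z=a-r\dot m/\|\dot m\|$, or with $z=a$ where $\dot m=0$. Using $P\succeq\lambda I$, we obtain
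\[
\Phi_R(m)+r\lambda\|\dot m\|+\langle P\dot m,m-a\rangle\le M .
\]
Now integrate and apply \eqref{eq:product} with $w=m-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The necessity of $\bar x_0\in\overline{\dom R}$ was shown in Remark~\ref{rem:domain}. Lemma~\ref{lem:cov} and Proposition~\ref{prop:unique} give uniqueness. It remains to find a trajectory on $[0,T]$ starting at $\bar x_0\in\overline{\dom R}$.

By Proposition~\ref{prop:existence} there are trajectories $m^\ell$, $\ell\in\N$, on $[0,T]$ with $m^\ell(0)\to\bar x_0$. By Proposition~\ref{prop:unique} they converge uniformly to a continuous curve $m$ with $m(0)=\bar x_0$. In particular they are uniformly bounded, so Lemma~\ref{lem:length} provides $B<\infty$ with
\begin{equation}\label{eq:B}
\int_0^T\Big(\Phi_R(m^\ell)+\|\dot m^\ell\|\Big)\,\dd t\le B\qquad\text{for all }\ell\in\N.
\end{equation}

\textit{\underline{Step 1:} Positive times.} By \eqref{eq:B}, lower semicontinuity and Fatou's lemma, $m(s)\in\dom R$ for almost every $s\in(0,T)$. For such $s$, Proposition~\ref{prop:existence} gives a trajectory on $[s,T]$ starting at $m(s)$. Since $m^\ell(s)\to m(s)$, Proposition~\ref{prop:unique} shows that $m^\ell$ converges to this trajectory on $[s,T]$. Hence $m$ is a trajectory on $[s,T]$ for arbitrarily small $s>0$, and \eqref{eq:VI} holds almost everywhere in $[0,T]$.
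\medskip

\textit{\underline{Step 2:} Absolute continuity up to time zero.} By \eqref{eq:B}, we have $\sum_i\|m^\ell(t_i)-m^\ell(t_{i-1})\|\le B$ for every partition $(t_i)$ of $[s,T]$, and this inequality passes to the limit $m$. Therefore $\int_s^T\|\dot m\|\,\dd t\le B$ for all $s\in(0,T)$, and $\dot m$ is integrable on $(0,T)$. Letting $s\downarrow0$ in $m(t)=m(s)+\int_s^t\dot m$ gives $m(t)=\bar x_0+\int_0^t\dot m$. Thus $m$ is a trajectory on $[0,T]$, and $x^{(j)}:=m+e^{(j)}$, $j=1,\dots,J$, is the required solution.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the covariance is known, well-posedness of the linear SEKI flow follows from the subgradient inequality with suitable test points. The previous Euler iterate gives existence, a second trajectory gives uniqueness, and a point displaced against the velocity extends existence to the closure of the domain.

Proposition~\ref{prop:existence} uses only that $P$ is continuous, symmetric and positive definite. The identity $\dot P=2S$, which is specific to EKI, enters only through \eqref{eq:product}. We never used more than $S\succeq0$, so the theorem also holds without the Tikhonov term, for any matrix $A$. Nonlinear forward models, for which the deviations no longer decouple from the mean, are outside the scope of this argument. So is the discrete-time convergence analysis in \cite[Section~4]{W26}, which is independent of well-posedness.

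\end{document}
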